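# A short proof of the asymptotic properties of the MCAR proportion estimator for proteomics data

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Giai Gianetto, Wieczorek, Couté and Burger estimate the proportion of values missing completely at random (MCAR) by a ratio of tail counts. Their main mathematical result is the Gaussian limit of this ratio for independent binomial counts, from which they deduce asymptotic unbiasedness. Their derivation inverts a Fisher information matrix.

**Results:** The estimation error is a convex combination of two counting errors, divided by a constant. This identity and the de Moivre–Laplace theorem give the full result, with a bias bound, convergence of the rescaled variance, and a one-term variance formula. The same identity handles imputed counts. For independent intensities and a fixed threshold above the censored range and below the upper end of the observable range, the estimator is consistent if and only if the imputed distribution function is consistent at that threshold.

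**Availability:** Complete proofs are in the Supplementary Materials below.

## 1 Introduction

In mass spectrometry, a peptide intensity may be lost by chance (MCAR) or because it is too low to be detected (missing not at random, MNAR). Giai Gianetto *et al.* (2020), hereafter GWCB, estimate the MCAR share by counting the observed and imputed intensities above a threshold. Their central theorem, Proposition 1, identifies the maximum likelihood estimator (MLE) in a two-binomial model and gives its limit law. Its proof also asserts that the rescaled variance converges (their Eq. (48)). Their Propositions 2 and 3 draw the consequences for missing values.

Up to a constant, the statistic is $S/(R+S)$ for independent binomial variables $R$ and $S$. Such ratios are commonly treated by the delta method, as for risk ratios (Katz *et al.*, 1978) and predictive values (Mercaldo *et al.*, 2007). Barretto and Lubberts (2025) give a detailed Taylor argument for equal success probabilities. The shortest earlier route known to us is the classical ratio argument, which writes the error as a centred sum over a random denominator and applies Slutsky's lemma (Cochran, 1977, Ch. 6; Agapiou *et al.*, 2017, Sec. 2.3.1). These arguments work where the denominator is near its mean. The remaining outcomes must be set aside for the limit law and then controlled for the moments.

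Here the denominator is kept deterministic. This device is known from moment bounds for ratios: our identity is a rearrangement of Eq. (13) of Doukhan and Lang (2009), who build on work of Collomb, and related bounds appear in Agapiou *et al.* (2017, Thm. 2.1). The simplification comes from writing it symmetrically in the two counts. It then becomes a convex combination, which bounds both the error and its nonlinear part on every outcome. No separate treatment of the denominator remains.

Sec. 2 sets up the model, Sec. 3 states the results, and Sec. 4 compares the proofs. No result of GWCB is used.

## 2 Notations and assumptions

### 2.1 Notations

Consider one sample with $n$ observed and $m$ missing intensities. The missing fraction $a=m/(n+m)\in\,]0,1[$ is fixed, and $n\to\infty$ through the integers for which $m=an/(1-a)$ is an integer.

Write $F$, $F^{obs}$, $F^{na}$ and $F^{mnar}$ for the distribution functions of the complete, observed, missing and MNAR intensities. With $\pi_{mcar}\in[0,1]$ the MCAR share of the missing values, the model of GWCB is

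$$F=aF^{na}+(1-a)F^{obs},\qquad F^{na}=\pi_{mcar}F+(1-\pi_{mcar})F^{mnar}.\tag{1}$$

Let $\xi$ and $\omega\le+\infty$ be the right endpoints of the supports of $F^{mnar}$ and $F^{obs}$. Let $\tilde F^{na}$ be the empirical distribution function of the $m$ imputed values, which may depend on the data in any way. The imputation error at $x$ is

$$e_n(x)=\tilde F^{na}(x)-F^{na}(x).$$

### 2.2 Assumptions

The following assumptions concern only the application to missing values. Supplementary Sec. 1 relates them to those of GWCB.

**Assumption 1** (Independence)**.** *The observed intensities are independent draws from $F^{obs}$. The true missing intensities are independent draws from $F^{na}$, independent of the observed ones.*

**Assumption 2** (Left-censoring)**.** *$\xi<\omega$.*

**Assumption 3** (Accurate imputation at $x$)**.** *$e_n(x)\to0$ in probability.*

The argument has three steps:

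1. Write the error of a proportion as a convex combination of counting errors.
2. Replace the random weight by its target. Step 1 itself bounds the cost of this replacement, and the de Moivre–Laplace theorem applies to what is left.
3. Apply step 1 to the imputed counts.

## 3 Estimating $\pi_{mcar}$

### 3.1 An identity for proportions

**Lemma 1.** *Let $\mu>0$ and $t\in[0,1]$. Let $r,s\ge0$ and $T\in[0,1]$ satisfy $(1-T)s=Tr$. Put*

$$X=r-(1-t)\mu,\qquad Y=s-t\mu,\qquad M=\max(|X|,|Y|).$$

*Then*

$$\mu(T-t)=(1-T)Y-TX,\tag{2}$$

*and consequently*

$$|T-t|\le\frac M\mu,\qquad\left|T-t-\frac{(1-t)Y-tX}{\mu}\right|\le\frac{2M^2}{\mu^2}.\tag{3}$$

*Proof.* Given in Supplementary Sec. 2.1.

The hypothesis says that $T=s/(r+s)$, with any value in $[0,1]$ allowed for $0/0$. We use this convention throughout.

### 3.2 The estimator based on true counts

This is the main theorem. Parts (a) and (b) are Proposition 1 of GWCB, and part (c) contains their Eq. (48). As usual, the likelihood is maximized over the closed parameter square, so that extreme counts are covered.

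**Proposition 1.** *Fix $a,p,q\in\,]0,1[$. Let $R\sim\mathcal B(n,p)$ and $S\sim\mathcal B(m,q)$ be independent, where $m=an/(1-a)$. Set*

$$\theta=\frac{q}{aq+(1-a)p},\qquad\hat\theta=\frac1a\,\frac{S}{R+S},\qquad\mu=np+mq.$$

*(a) $\hat\theta$ is the MLE of $\theta$ whenever $R+S>0$, and*

$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal N\big(0,\sigma^2(\theta,p)\big),\qquad\sigma^2(\theta,p)=\frac{\theta(1-a\theta)^2(1-\theta p)}{ap}.\tag{4}$$

*(b) This variance equals the expression of GWCB,*

$$\sigma^2(\theta,p)=\frac{1-a}{a}\,\frac{h}{gh-\kappa^2},\tag{5}$$

*where $\delta=\frac{(a-1)\theta}{a\theta-1}$, $\iota=\frac{a(p-1)\theta-p\theta+1}{1-a}$, $\kappa=\frac{1-\delta p}{(1-a)\iota^2}$, and*

$$g=\frac{\delta p(1-\delta p)}{(1-a\theta)^2}\Big(\frac1\theta+\frac p\iota\Big)^2,\qquad h=\frac{a^{-1}-1}{p(1-p)}+\delta p(1-\delta p)\Big(\frac1p+\frac\theta\iota\Big)^2.$$

*(c) For every $n$, $|\mathbb E\hat\theta-\theta|\le2/(a\mu)$. Moreover, $n\operatorname{Var}\hat\theta\to\sigma^2(\theta,p)$.*

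*Proof.* Given in Supplementary Sec. 2.2.

To apply this result, let $R(x)$ and $S(x)$ count the observed and the true missing intensities above $x$. Under Ass. 1 they are independent binomial variables, with success probabilities $p(x)=1-F^{obs}(x)$ and $q(x)=1-F^{na}(x)$. For $x\in[\xi,\omega[$ we have $F^{mnar}(x)=1$ and $p(x)>0$, so Eq. (1) gives

$$aq(x)+(1-a)p(x)=1-F(x)>0,\qquad q(x)=\pi_{mcar}\,(1-F(x)).\tag{6}$$

Hence the corresponding parameter $\theta(x)$ equals $\pi_{mcar}$ on this interval.

### 3.3 The estimator based on imputed counts

Since $S(x)$ is unobserved, GWCB replace it by $\tilde S(x)=m(1-\tilde F^{na}(x))$ and use

$$\tilde\pi(x)=\frac1a\,\frac{\tilde S(x)}{R(x)+\tilde S(x)}.$$

**Proposition 2.** *Suppose Ass. 1 and 2 hold, and fix $x\in[\xi,\omega[$. For any imputation method,*

$$\mathbb E\big[(\tilde\pi(x)-\pi_{mcar})^2\big]\le\frac{1}{a^2(n+m)(1-F(x))}+\frac{\mathbb E[e_n(x)^2]}{(1-F(x))^2}.\tag{7}$$

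*Under Ass. 3, $\tilde\pi(x)\to\pi_{mcar}$ in mean square, so the estimator is consistent and asymptotically unbiased. Conversely, consistency implies Ass. 3.*

*If the observed values are the first $n$ terms of one i.i.d. sequence, then $\tilde\pi(x)\to\pi_{mcar}$ almost surely if and only if $e_n(x)\to0$ almost surely.*

*Proof.* Given in Supplementary Sec. 2.3.

Formula (4) also gives the rate of the divergence stated in Proposition 3 of GWCB.

**Proposition 3.** *Suppose Ass. 2 holds, $F$ is continuous and $\pi_{mcar}>0$. As $x\uparrow\omega$,*

$$\sigma^2\big(\theta(x),p(x)\big)\sim\frac{\pi_{mcar}(1-a\pi_{mcar})^2}{a\,p(x)}\longrightarrow+\infty.$$

*Proof.* Given in Supplementary Sec. 2.4.

## 4 Comparison of proofs

The derivation of GWCB needs a reparametrized likelihood, three Fisher information entries, a matrix inversion and, implicitly, the general limit theory of MLEs. The delta method replaces these by a gradient and a local expansion. The present proof of the limit law needs none of these tools.

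The closest competitor is the ratio argument. In the notation of Lemma 1, it starts from $T-t=((1-t)Y-tX)/(R+S)$. Table 1 lists what each identity needs in addition to the de Moivre–Laplace theorem.

| Step | Ratio argument, completed in the usual way | Present proof |
|---|---|---|
| Outcome $R+S=0$ | Separate case, shown to be negligible | No separate case |
| Limit law | Law of large numbers, Slutsky's lemma for quotients | Eq. (3), dropping a term that vanishes in mean |
| Asymptotic unbiasedness | Consistency, bounded convergence | Eq. (3) |
| Convergence of the variance | Lower tail bound for $R+S$, fourth moments, uniform integrability | Eq. (3), fourth moments |
| Imputed counts | Law of large numbers, continuous mapping | Eq. (3) |

Table 1: Ingredients of the two elementary proofs.

For the limit law alone, the two arguments have about the same length. The saving concerns the whole result: one two-line lemma replaces the separate limiting arguments, and it gives finite-sample bounds at no extra cost.

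## 5 Conclusion

The limit law and the asymptotic unbiasedness of the two-binomial estimator both follow from the convex combination (2). The same identity shows that, in the left-censored model with a fixed threshold in $[\xi,\omega[$, imputation preserves consistency exactly when it is asymptotically accurate at that threshold. Like the propositions of GWCB, these results concern the tail-count estimator, and not the Weibull regression that those authors subsequently fit to it.

# Supplementary Materials

## 1 Justification of the assumptions

**Assumption 1** is the sampling model that GWCB use to obtain binomial counts (their Eqs. (49)–(50)).

**Assumption 2** holds in their setting, where $F$ is Gaussian and $\xi$ is finite. Indeed, for all $x\ge\xi$, Eq. (1) gives $(1-a)p(x)=(1-a\pi_{mcar})(1-F(x))>0$, so $\omega=+\infty$. Their thresholds lie in an interval $[\xi,u[$, where $u$ is at most the largest observed value. This interval is therefore contained in $[\xi,\omega[$.

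The other hypotheses of Prop. 3 are also theirs. A Gaussian $F$ is continuous, and their proof requires $\theta\ne0$, without which $g$ is undefined.

**Assumption 3** gives a precise meaning to the hypothesis $F^{na}(x)\approx\tilde F^{na}(x)$ of their Proposition 2. By the converse in Prop. 2, no weaker meaning yields consistency.

GWCB introduce this approximation only above some level, but their proof uses it at the chosen threshold, and it is needed there. For example, take $F$ Gaussian and $\pi_{mcar}<1$, and draw the imputed values independently from the distribution function

$$x\mapsto\pi_{mcar}F(x)+(1-\pi_{mcar})F^{mnar}(x-1).$$

For $x\ge\xi$, the law of large numbers gives $e_n(x)\to-(1-\pi_{mcar})(1-F^{mnar}(x-1))$. Thus Ass. 3 holds for $x\ge\xi+1$, while both it and consistency fail on $[\xi,\xi+1[$.

## 2 Proofs

The limit law uses two textbook facts.

* **De Moivre–Laplace theorem** (Feller, 1968, Ch. VII). If $B_k\sim\mathcal B(k,\rho)$ with fixed $\rho\in\,]0,1[$, then $(B_k-k\rho)/\sqrt{k\rho(1-\rho)}\xrightarrow{d}\mathcal N(0,1)$.
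* **Negligible terms** (van der Vaart, 1998, Lemma 2.8). If $Z_n\xrightarrow{d}Z$ and $\varepsilon_n\to0$ in probability, then $Z_n+\varepsilon_n\xrightarrow{d}Z$. This applies in particular when $\mathbb E|\varepsilon_n|\to0$.

### 2.1 Proof of Lemma 1

Since $(1-T)s-Tr=0$,

$$(1-T)Y-TX=-(1-T)t\mu+T(1-t)\mu=\mu(T-t).$$

The left side is a convex combination of $Y$ and $-X$, so $|T-t|\le M/\mu$. It differs from $(1-t)Y-tX$ by $(t-T)(X+Y)$, whose absolute value is therefore at most $2M^2/\mu$. Dividing by $\mu$ completes (3). □

### 2.2 Proof of Proposition 1

**MLE.** The likelihood is proportional to $p^R(1-p)^{n-R}\,q^S(1-q)^{m-S}$. The factor in $p$ has logarithmic derivative $(R-np)/(p(1-p))$, so it is maximal at $R/n$. Likewise the factor in $q$ is maximal at $S/m$. Since $a/m=(1-a)/n$, the value of $\theta$ at $(R/n,S/m)$ is $S/(a(R+S))$ when $R+S>0$.

**Limit law and bias.** Apply Lemma 1 to $(r,s)=(R,S)$, with $T=a\hat\theta$ and $t=a\theta=mq/\mu$. Then $X=R-np$ and $Y=S-mq$, so

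$$\mathbb EM^2\le\operatorname{Var}R+\operatorname{Var}S\le\mu.$$

Put $c=\theta(1-a\theta)>0$. Since $t\mu=mq$ and $(1-t)\mu=np$, the second inequality in (3) reads

$$\hat\theta-\theta=L+D,\qquad L=c\Big(\frac{Y}{mq}-\frac{X}{np}\Big),\qquad|D|\le\frac{2M^2}{a\mu^2}.\tag{8}$$

Thus $\mathbb EL=0$ and $\mathbb E|D|\le2/(a\mu)$, which proves the bias bound. As $\mu/n$ is a positive constant, we also have $\mathbb E|\sqrt nD|\to0$.

The variable $\sqrt nL$ is a linear combination of two independent standardized binomial variables, with coefficients that do not depend on $n$. By the two facts above, $\sqrt n(\hat\theta-\theta)$ converges to a centred Gaussian law with variance

$$n\operatorname{Var}L=c^2\Big(\frac{(1-a)(1-q)}{aq}+\frac{1-p}{p}\Big)=\frac{c^2}{a}\Big(\frac1{\theta p}-1\Big).\tag{9}$$

The last equality uses $(1-a)/q+a/p=1/(\theta p)$. This is (4), so (a) is proved.

**Convergence of the variance.** Expanding the fourth power of a sum of independent centred Bernoulli variables gives $\mathbb EX^4\le np+3(np)^2$ and $\mathbb EY^4\le mq+3(mq)^2$. Hence $\mathbb EM^4\le\mu+3\mu^2$, and (8) yields $n\,\mathbb ED^2\to0$. The standard deviations of $\sqrt n\hat\theta$ and $\sqrt nL$ differ by at most $(n\,\mathbb ED^2)^{1/2}$, which completes (c).

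**Agreement with the original formula.** This step serves only to match (4) with (5). Put

$$w=\frac q{1-q},\qquad b=\frac{1-a}{ap(1-p)}.$$

The definition of $\theta$ gives $1-a\theta=(1-a)\theta p/q$. Therefore

$$\delta p=q,\qquad\iota=\frac{1-a\theta}{1-a}-\theta p=\frac{\theta p}{w}=\frac{(1-a\theta)(1-q)}{1-a}.$$

Substituting, and using $q(1-q)(1+w)^2=w$, we obtain

$$g=\frac w{c^2},\qquad h=b+\frac w{p^2},\qquad\kappa=\frac1{(1-a\theta)\iota}=\frac w{cp}.$$

So $gh-\kappa^2=wb/c^2>0$, and

$$\frac{1-a}{a}\,\frac h{gh-\kappa^2}=c^2\,\frac{1-a}a\Big(\frac1w+\frac1{bp^2}\Big)=c^2\Big(\frac{(1-a)(1-q)}{aq}+\frac{1-p}p\Big).$$

This is (9), which proves (b). □

### 2.3 Proof of Proposition 2

Apply Lemma 1 to $(r,s)=(R(x),\tilde S(x))$, with

$$T=a\tilde\pi(x),\qquad t=a\pi_{mcar},\qquad\mu=(n+m)(1-F(x)).$$

By (6), $t\mu=mq(x)$ and $(1-t)\mu=np(x)$. Hence

$$X=R(x)-np(x),\qquad\mathbb EX^2\le\mu,\qquad\frac Y\mu=-\frac{a\,e_n(x)}{1-F(x)}.$$

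The first inequality in (3) gives $(T-t)^2\le(X^2+Y^2)/\mu^2$. Taking expectations and dividing by $a^2$ proves (7). No independence between $X$ and $Y$ is needed.

Since $|e_n(x)|\le1$, we have $\mathbb E[e_n(x)^2]\le\varepsilon^2+\mathbb P(|e_n(x)|>\varepsilon)$ for every $\varepsilon>0$. Under Ass. 3, the right side of (7) therefore tends to zero.

Conversely, suppose that $T\to t$ in probability. Eq. (2) gives

$$(1-T)\frac Y\mu=(T-t)+T\,\frac X\mu.$$

The right side tends to zero in probability, and $1-T\to1-t\ge1-a>0$. Hence $Y/\mu\to0$ in probability, which is Ass. 3.

For a single i.i.d. sequence of observations, $X/\mu\to0$ almost surely by the strong law of large numbers. The first inequality in (3) and the last display then give the two almost sure implications, outcome by outcome. □

### 2.4 Proof of Proposition 3

By (1), a jump of $F^{obs}$ would be a jump of $F$. So $F^{obs}$ is continuous, and $p(x)\to0$ through positive values as $x\uparrow\omega$. By (6), on $[\xi,\omega[$ we have $\theta(x)=\pi_{mcar}$, and $q(x)$ is a fixed positive multiple of $p(x)$. Thus $p(x),q(x)\in\,]0,1[$ for $x$ near $\omega$, and (4) gives

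$$p(x)\,\sigma^2\big(\theta(x),p(x)\big)=\frac{\pi_{mcar}(1-a\pi_{mcar})^2\,(1-\pi_{mcar}\,p(x))}{a}\longrightarrow\frac{\pi_{mcar}(1-a\pi_{mcar})^2}{a}>0.\qquad\square$$
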